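# A short proof of the exponential inequality for L₁-norm estimators in nonlinear error-in-variables models

Claude

*Autonomous unpublished manuscript*

**Abstract:** The exponential probability inequality of Zwanzig (1997) for the $L_1$-norm estimator in the nonlinear error-in-variables model is derived from Hoeffding's inequality and one union bound. The entropy condition is not strengthened, and the exponent is improved. The results for nonlinear regression and for a semiparametric model are obtained as well.

**Key words:** Nonlinear functional relation, $L_1$-norm, local entropy, exponential inequality, consistency.

**AMS subject classification:** 62F12.

## 1 Introduction

An $L_1$-norm estimator can satisfy exponential probability inequalities however heavy the tails of the errors are. The reason is that a shift of a fitted value changes an absolute residual by at most the size of the shift.

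Consistency in nonlinear regression goes back to Oberhofer (1982). Rates under local entropy conditions are due to van de Geer (1990). Zwanzig (1997) carried this approach over to the nonlinear error-in-variables model, where the number of nuisance parameters grows with the sample size. Her main result is the exponential inequality of her Theorem 2. Its proof passes through five lemmas. Three of them rest on results of van de Geer (1990), among them a weighted maximal inequality which contains the main difficulty.

We know of no other published proof. The general theory of minimum contrast estimators would supply one in three stages: an entropy bound for the expected supremum on each ball, a concentration inequality for that supremum, and a peeling argument over the balls (compare van der Vaart and Wellner, 1996, Section 3.4, and van der Laan, 2026). Dirksen (2015) merges the first two stages. Pointwise chaining bounds, reviewed by Xu (2026), avoid the third, but a majorizing measure must then be built from the entropies. Madrid Padilla and Chatterjee (2021) treat quantile estimators by symmetrization and contraction under a convex constraint, which is not available here.

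The purpose of this note is to give one short argument in place of these stages. We construct a single increasing sequence of finite sets of fitted values, whose index governs both the distance from the true parameter and the accuracy of approximation. Hoeffding's inequality is summed once over the pairs of points in these sets, and everything else is deterministic. No maximal inequality, symmetrization, contraction or concentration theorem for suprema is used. The identification problem reduces to the triangle inequality. Working with fitted values also improves the dependence of the exponent on the separation constant from $a_n^4$ to $a_n^2$.

The argument is still a chaining argument, and its devices are known. Dyadic radii are those of the peeling method, as in van de Geer (1990). Nets of doubly exponential size and their comparison with the entropy integral are from Talagrand (2014, Chapter 2). Starting the chain at a level matched to the deviation is as in Dirksen (2015). The farthest point ordering is that of Gonzalez (1985). What is offered here is their combination into one step.

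The models are introduced in Section 2. The complete proof of the main result, Theorem 1, consists of Lemmas 1–3 in Section 3 and a covering estimate in Subsection 4.1. The rest of Section 4 treats strong consistency and the other models. Section 5 compares our assumptions with the printed ones of Zwanzig (1997). In particular it shows that two conventions used tacitly in her Lemma 4, and explicitly here, cannot be dropped.

## 2 The general setting

Suppose we observe
$$Y_i=\varphi_i(\theta^0)+\varepsilon_i,\qquad i=1,\dots,N,$$
where $\theta^0$ belongs to a compact set $\Theta$ and the $\varphi_i$ are known continuous functions. The errors are independent, and each of them satisfies the following condition, with the same constants $\kappa,D_0>0$.

**E** For $0<t\le D_0$,
$$P(\varepsilon\le t)\ge\tfrac12+\kappa t,\qquad P(\varepsilon\ge -t)\ge\tfrac12+\kappa t .$$

Given weights $w_i>0$ with $\sum w_i\le2$, put $|v|^2=\sum w_iv_i^2$ and $w_{\max}=\max_i w_i$. The $L_1$-norm estimator $\widetilde\theta$ is a measurable minimizer of $\sum w_i|Y_i-\varphi_i(\theta)|$ over $\Theta$.

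We work with the deviations of the fitted values,
$$v(\theta)=\varphi(\theta)-\varphi(\theta^0),\qquad V=v(\Theta),\qquad \widetilde v=v(\widetilde\theta).$$
The set $V\subset\mathbb R^N$ is compact and contains $0$. Let $G_{\max}$ be an upper bound for all $|v_i|$ with $v\in V$, and set
$$\gamma=\kappa\min\Big(1,\frac{D_0}{G_{\max}}\Big),\qquad \mu=\frac{\gamma}{60\sqrt{w_{\max}}}. \tag{1}$$

In the three models below, $\mathcal B\subset\mathbb R^p$ is a fixed compact set with at least two points, and $\|\cdot\|$ is the Euclidean norm.

### 2.1 The nonlinear error-in-variables model

Here $N=2n$ and
$$y_i=g(\xi_i^0,\beta^0)+\varepsilon_{1i},\qquad x_i=\xi_i^0+\varepsilon_{2i},\qquad i=1,\dots,n. \tag{2}$$
The parameter is $\theta=(\xi,\beta)\in\mathcal X^{(n)}\times\mathcal B$, with $\mathcal X^{(n)}\subset\mathbb R^n$ compact. The two equations carry weights $w_{1i}$ and $w_{2i}$, each family summing to one, with corresponding norms $|\cdot|_{w_1}$ and $|\cdot|_{w_2}$. Thus
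$$|v(\theta)|^2=|g(\xi,\beta)-g(\xi^0,\beta^0)|_{w_1}^2+|\xi-\xi^0|_{w_2}^2 .$$
We take
$$G_{\max}=\max_{i,\xi,\beta}\big(|g(\xi_i,\beta)-g(\xi_i^0,\beta^0)|+|\xi_i-\xi_i^0|\big),$$
$$d(\theta,\theta')=\max\big(|\xi-\xi'|_{w_2},\,\|\beta-\beta'\|\big).$$
The condition on the regression function is:

**L** There are constants $L_1,L_2$ and numbers $a_n>0$ such that, for $n\ge n_0$ and all $\xi,\xi',\beta,\beta'$,
$$a_n^2\|\beta-\beta'\|^2\le|g(\xi,\beta)-g(\xi,\beta')|_{w_1}^2\le L_2\|\beta-\beta'\|^2,$$
$$|g(\xi,\beta)-g(\xi',\beta)|_{w_1}^2\le L_1|\xi-\xi'|_{w_2}^2 .$$

Let $H(t,R)$ be the logarithm of the least number of sets of $|\cdot|_{w_2}$-diameter at most $2t$ which cover $\{\xi\in\mathcal X^{(n)}:|\xi-\xi^0|_{w_2}\le R\}$. Put
$$J_n(R)=\int_0^R\sqrt{H(t,R)}\,dt,\qquad s_n=\frac{\gamma a_n^2}{\sqrt{w_{\max}}}.$$
The entropy condition for a rate $\delta_n$ is:

**Ent**
$$\inf_{n\ge n_0}s_n\delta_n>0\qquad\text{and}\qquad\lim_{L\to\infty}\ \sup_{n\ge n_0}\frac{J_n(L\delta_n)}{s_n(L\delta_n)^2}=0 .$$

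### 2.2 The nonlinear regression model

This is the case $\mathcal X^{(n)}=\{\xi^0\}$ of (2). The $x_i$ then have no influence on the estimator, and we take $w_{2i}=w_{1i}$.

### 2.3 The nonlinear semiparametric model

Here $N=n$, the weights sum to one, and
$$y_i=m(z_i,\beta^0)+f^0(z_i)+\varepsilon_i \tag{3}$$
with known $z_i\in[0,1]$. The parameter is $(f,\beta)\in\mathcal F\times\mathcal B$. The set $\mathcal F$ lies in a Hölder ball on $[0,1]$ and is closed, hence compact, in the supremum norm. The identification condition is:

**ID** $\sum_i w_i\,m(z_i,\beta)f(z_i)=0$ for all $f\in\mathcal F$, $\beta\in\mathcal B$ and $n\ge n_0$.

## 3 The L₁-estimator

### 3.1 The contrast

For $v\in V$ define
$$S(v)=\sum_i w_i\big(|\varepsilon_i-v_i|-|\varepsilon_i|\big),\qquad Z(v)=\frac{ES(v)-S(v)}{\sqrt{2w_{\max}}}.$$
Both are continuous in $v$ and vanish at $0$. By the definition of the estimator, $S(\widetilde v)\le0$.

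The only probability inequality we quote is that of Hoeffding (1963, Theorem 2). If the $U_i$ are independent and $|U_i|\le c_i$, then for $q>0$
$$P\Big(\sum_i(U_i-EU_i)>q\,\big(2\textstyle\sum_i c_i^2\big)^{1/2}\Big)\le e^{-q^2}. \tag{4}$$
The first lemma is standard, compare Oberhofer (1982) and van de Geer (1990).

**Lemma 1** *Suppose* **E**. *For $u,v\in V$ and $q>0$,*
$$ES(v)\ge\gamma|v|^2,\qquad P\big(Z(u)-Z(v)>q|u-v|\big)\le e^{-q^2}. \tag{5}$$

**Proof:** For $0\le c\le G_{\max}$,
$$E\big(|\varepsilon-c|-|\varepsilon|\big)=\int_0^c\big(2P(\varepsilon\le t)-1\big)\,dt\ge\int_0^c2\kappa\min(t,D_0)\,dt\ge\gamma c^2 .$$
For negative $c$ replace $\varepsilon$ by $-\varepsilon$. Summation gives the first inequality. The second is (4) for $U_i=w_i(|\varepsilon_i-v_i|-|\varepsilon_i-u_i|)$ and $c_i=w_i|u_i-v_i|$, since $\sum c_i^2\le w_{\max}|u-v|^2$. □

### 3.2 The approximation

Let $M(t,R)$ be the largest number of points of $\{v\in V:|v|\le R\}$ whose mutual distances exceed $t$.

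**Lemma 2** *Suppose* **E**. *If $\mu r\ge1$ and*
$$\int_0^R\sqrt{\ln M(t,R)}\,dt\le\mu R^2\qquad\text{for all }R\ge r, \tag{6}$$
*then $P(|\widetilde v|>r)\le\exp(-\mu^2r^2)$.*

**Proof:** Put $R_k=2^kr$ and $q_k=\mu R_k$. For each $j\ge1$ list points of $V_j=\{v\in V:|v|\le R_j\}$, beginning with $0$ and always appending a point farthest from those already listed. (If $V_j$ is exhausted, points are repeated.) For $k\ge j$ let $T_{jk}$ consist of the first $\lfloor\exp q_k^2\rfloor$ entries, and let $e_{jk}\le R_j$ be the distance of the next entry from $T_{jk}$.

Every point of $V_j$ is within $e_{jk}$ of $T_{jk}$. Moreover, the first $\lfloor\exp q_k^2\rfloor+1$ entries are at least $e_{jk}$ apart, so $t<e_{jk}$ implies $q_k\le\sqrt{\ln M(t,R_j)}$. Since the $q_k$ double, (6) gives
$$\sum_{k\ge j}q_ke_{jk}=\int_0^{R_j}\sum_{k\ge j:\ e_{jk}>t}q_k\;dt\le2\int_0^{R_j}\sqrt{\ln M(t,R_j)}\,dt\le2\mu R_j^2 . \tag{7}$$

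The set $T_k=T_{1k}\cup\dots\cup T_{kk}$ has at most $k\exp q_k^2$ points. Consider the event
$$Z(u)-Z(v)\le2q_k|u-v|\qquad\text{for all }k\ge1\text{ and all }u,v\in T_k. \tag{8}$$
By (5) it fails with probability at most
$$\sum_{k\ge1}k^2e^{2q_k^2}e^{-4q_k^2}\le e^{-\mu^2r^2}\sum_{k\ge1}k^2e^{-4^k}\le e^{-\mu^2r^2}.$$

Assume (8). Comparison with $0$ shows that $Z\le2q_jR_j=2\mu R_j^2$ on $T_{jj}$. Passing from $T_{jk}$ to $T_{j,k+1}$ raises the maximum of $Z$ by at most $2q_{k+1}e_{jk}=4q_ke_{jk}$. By (7) these increases total at most $8\mu R_j^2$, and $e_{jk}\to0$ as $k\to\infty$. By continuity, $Z\le10\mu R_j^2$ on all of $V_j$.

If $v\in V$ and $|v|>r$, the first $V_j$ containing $v$ has $R_j<2|v|$. Hence $Z(v)<40\mu|v|^2$. On the other hand, $S(\widetilde v)\le0$, (5) and (1) give
$$Z(\widetilde v)\ge\frac{\gamma|\widetilde v|^2}{\sqrt{2w_{\max}}}\ge40\mu|\widetilde v|^2 .$$
Thus (8) implies $|\widetilde v|\le r$. □

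### 3.3 The separation condition

Consider the model (2), and put
$$K=1+\sqrt{L_1}+\sqrt{L_2},\qquad b=a_n/K .$$
Under **L** we have $a_n\le\sqrt{L_2}$, so $b\le1$.

**Lemma 3** *Under* **L**, *for $n\ge n_0$ and all $\theta,\theta'$,*
$$b\,d(\theta,\theta^0)\le|v(\theta)|,\qquad|v(\theta)-v(\theta')|\le K\,d(\theta,\theta'). \tag{9}$$

**Proof:** Both $|\xi-\xi^0|_{w_2}$ and $|g(\xi,\beta)-g(\xi^0,\beta^0)|_{w_1}$ are at most $|v(\theta)|$. Therefore
$$a_n\|\beta-\beta^0\|\le|g(\xi^0,\beta)-g(\xi,\beta)|_{w_1}+|g(\xi,\beta)-g(\xi^0,\beta^0)|_{w_1}\le(\sqrt{L_1}+1)\,|v(\theta)|,$$
and the first inequality follows. The second follows from
$$|v(\theta)-v(\theta')|\le(1+\sqrt{L_1})\,|\xi-\xi'|_{w_2}+\sqrt{L_2}\,\|\beta-\beta'\|.\qquad\square$$

## 4 The consistency of the L₁-estimators

### 4.1 The nonlinear error-in-variables model

**Theorem 1** *In the model (2) suppose* **E**, **L** *and* **Ent**. *Then there is a constant $L_0$ such that, for all $L\ge L_0$ and all $n\ge n_0$,*
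$$P\big(d(\widetilde\theta,\theta^0)>L\delta_n\big)\le\exp\Big(-\frac{\gamma^2a_n^2L^2\delta_n^2}{(60K)^2\,w_{\max}}\Big). \tag{10}$$
*In particular, with $C_0=(60K^2)^{-2}$,*
$$P\big(\|\widetilde\beta-\beta^0\|>L\delta_n\big)\le\exp\Big(-\frac{\delta_n^2}{w_{\max}}\,(\gamma a_n^2)^2\,C_0L^2\Big). \tag{11}$$

**Proof:** Let $0<t\le R$. By comparison of volumes, a ball of radius $R$ in $\mathbb R^p$ is covered by at most $(3R/t)^p$ balls of radius $t$. Taking products, we cover $\{\theta:d(\theta,\theta^0)\le R\}$ by at most $e^{H(t,R)}(3R/t)^p$ subsets of $\Theta$ of $d$-diameter at most $2t$. By (9) their images cover $\{v\in V:|v|\le bR\}$ and have diameter at most $2Kt$. Hence
$$\ln M(2Kt,bR)\le H(t,R)+p\ln(3R/t).$$
Since $\int_0^1\sqrt{\ln(3/u)}\,du\le\sqrt{1+\ln3}<2$, we obtain
$$\int_0^{bR}\sqrt{\ln M(t,bR)}\,dt\le2K\big(J_n(R)+2\sqrt p\,R\big).$$

By **Ent** there is an $L_0$ such that, for all $n\ge n_0$ and $R\ge L_0\delta_n$,
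$$2K\big(J_n(R)+2\sqrt p\,R\big)\le\frac{s_nR^2}{60K^2}=\mu(bR)^2\qquad\text{and}\qquad1\le\frac{s_nR}{60K^2}\le\mu bR .$$
So Lemma 2 applies with $r=bL\delta_n$. By (9), $d(\widetilde\theta,\theta^0)>L\delta_n$ implies $|\widetilde v|>r$, which proves (10). Finally (11) follows from $a_n\le K$. □

Inequality (11) is Theorem 2 of Zwanzig (1997).

For strong consistency alone, one net suffices. This is the classical argument, compare van de Geer and Wegkamp (1996) for least squares.

**Lemma 4** *For a sequence of models as in Section 2 suppose* **E**. *Suppose also that $G_{\max}$ is bounded, $w_{\max}\ln n\to0$, and $\ln M(t,\infty)=O(\ln n)$ for each $t>0$. Then $|\widetilde v|\to0$ a.s.*

**Proof:** We may take $G_{\max}$, and hence $\gamma$, independent of $n$. Fix $r>0$ and put $t=\gamma r^2/4$. Choose a maximal subset of $\{v\in V:|v|>r\}$ with mutual distances exceeding $t$.

If $|\widetilde v|>r$, some point $u$ of this subset is within $t$ of $\widetilde v$. By the Cauchy–Schwarz inequality, $S(u)\le S(\widetilde v)+\sqrt2\,t\le\gamma r^2/2$. Hence $ES(u)-S(u)>\gamma r|u|/2$, and (5) gives
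$$P(|\widetilde v|>r)\le M(t,\infty)\exp\Big(-\frac{\gamma^2r^2}{8w_{\max}}\Big).$$
These bounds are summable in $n$, so the Borel–Cantelli lemma applies. □

**Corollary 1** *In the model (2) with weights $1/n$ suppose* **E** *and* **L**, *and let $G_{\max}/a_n^2$ be bounded. Let $\mathcal X^{(n)}$ be either*

*i) the set of nondecreasing vectors in $[0,1]^n$, or*

*ii) the set of vectors $(f(z_1),\dots,f(z_n))$ with $f\in\mathcal F$, for $\mathcal F$ as in Subsection 2.3.*

*Then $\widetilde\beta\to\beta^0$ a.s.*

**Proof:** For a fixed $\beta\ne\beta^0$ and some constant $c$ we have $a_n\|\beta-\beta^0\|\le G_{\max}\le ca_n^2\le cL_2$. So $G_{\max}$ is bounded and $a_n$ is bounded away from zero.

In case i), rounding down to multiples of $1/l$ leaves at most $(n+1)^l$ vectors. In case ii), compactness of $\mathcal F$ gives nets whose size does not depend on $n$. Since $\mathcal B$ is compact, (9) yields $\ln M(t,\infty)=O(\ln n)$ in both cases. Lemma 4 and the first inequality in (9) give the statement. □

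### 4.2 The nonlinear regression model

**Theorem 2** *Suppose* **E**, **L** *and $\mathcal X^{(n)}=\{\xi^0\}$. Then there is a constant $C_1>0$ such that, for all $t>0$ and all $n\ge n_0$,*
$$P\big(\|\widetilde\beta-\beta^0\|>t\big)\le2\exp(-C_1s_n^2t^2).$$

**Proof:** Here $J_n=0$, so **Ent** holds with $\delta_n=1/s_n$. Take $C_1=\min(C_0,L_0^{-2}\ln2)$. For $s_nt\ge L_0$ apply (11). For smaller $t$ the bound is at least one. □

Theorem 1 of Zwanzig (1997) is printed without the factor 2, but some factor is needed for small $t$. If $\widetilde\beta$ consists of three independent sample medians of uniform errors, then for fixed $n$ we have $P(\|\widetilde\beta-\beta^0\|\le t)=O(t^3)$. For any $c>0$ this is less than $1-e^{-ct^2}$ when $t$ is small.

### 4.3 The nonlinear semiparametric model

**Theorem 3** *In the model (3) suppose* **E**, **ID** *and $w_{\max}\ln n\to0$. Suppose that $|m(z_i,\beta)-m(z_i,\beta^0)|$ is uniformly bounded and that, for some $a>0$, all $n\ge n_0$ and all $\beta,\beta'$,*
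$$a^2\|\beta-\beta'\|^2\le|m(z,\beta)-m(z,\beta')|^2\le L_2\|\beta-\beta'\|^2 .$$
*Then $\widetilde\beta\to\beta^0$ a.s.*

**Proof:** The coordinates of $v$ are uniformly bounded. Since $\mathcal F\times\mathcal B$ is compact and $v$ is Lipschitz on it uniformly in $n$, each $M(t,\infty)$ is bounded in $n$. By **ID**,
$$|v(f,\beta)|^2=|m(z,\beta)-m(z,\beta^0)|^2+|f(z)-f^0(z)|^2\ge a^2\|\beta-\beta^0\|^2 .$$
Now apply Lemma 4. □

The condition on $w_{\max}$ covers weights of order $1/n$, which are implicit in the proof of Theorem 3 of Zwanzig (1997).

## 5 Remarks on the assumptions

Nothing in this section is needed for the proofs above. It shows that Theorem 1 loses nothing against the original statement.

### 5.1 The entropy condition

Zwanzig (1997) requires $\delta_n\eta_n\sqrt{w_{\max}}\ge1$ and
$$\lim_{L\to\infty}\frac{\int_0^1\sqrt{H(uL\delta_n,DL\delta_n)}\,du}{L\delta_n\,\eta_n\sqrt{w_{\max}}}=0 .$$
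Here $D$ is a constant and $\eta_n\sqrt{w_{\max}}$ is a constant multiple of $s_n$ (see Subsection 5.3). The limit is understood uniformly in $n$, since for a single $n$ it is always zero.

With $R=L\delta_n$ and $c=\min(1,D)$, the numerator is at least $J_n(cR)/R$. Thus her condition implies **Ent**. She minimizes over the closures of the parameter sets. These are compact when $G_{\max}<\infty$ and $a_n>0$, and passing to the closure in $H$ only changes $c$ to $\min(1,D/2)$.

### 5.2 The error distribution

The printed condition is $P(\varepsilon\ge0)=\frac12$, together with the lower bound $\kappa t$ for the masses of $[-t,0]$ and $[0,t]$. It implies **E** provided an atom at zero is not counted on both sides, that is, provided the first interval is read as $[-t,0)$.

This reading is necessary. Otherwise the law with masses $\frac12,\frac14,\frac14$ at $-1,0,2$ would be admitted. In the location model with $\mathcal B=[-1,0]$ and $\beta^0=0$, it gives $P(\widetilde\beta=-1)=\frac12$ for every odd $n$.

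### 5.3 The constant γ

Zwanzig (1997) writes $\kappa D_0/G_{\max}$ for $\gamma$, and her Lemma 4 tacitly assumes $D_0\le G_{\max}$. In that case the two constants agree. If $G_{\max}$ is merely bounded away from zero, which is automatic when $\inf a_n>0$, they differ by a bounded factor. This affects only $C_0$ and $L_0$.

If $G_{\max}\to0$ is allowed, the statement with $\kappa D_0/G_{\max}$ is false. Take $g(\xi,\beta)=\beta\xi$, $\mathcal B=\{1,2\}$, $\beta^0=1$, weights $1/n$ and errors uniform on $[-1,1]$. Let
$$\xi_i^0=\alpha=n^{-1/4},\qquad h=n^{-1/3},\qquad\mathcal X^{(n)}=[\alpha-h,\alpha+h]^n .$$
For large $n$, **L** holds with $a_n=\alpha/2$, and $G_{\max}=\alpha+3h$. With the printed constant, $s_n$ would be of order $n^{1/4}$. Since $H(t,R)\le n\ln\lceil h/t\rceil$, the entropy integral is at most $2h\sqrt n$. The entropy condition would therefore hold with $\delta_n=n^{-1/24}$, and the conclusion would give $P(\widetilde\beta=2)\to0$.

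Now let $Q_i(\beta)$ be the minimum of $|y_i-\beta\xi_i|+|x_i-\xi_i|$ over $|\xi_i-\alpha|\le h$, and put $\rho_i=y_i-\beta\alpha$. Outside an event of probability $O(h)$,
$$Q_i(\beta)=|\rho_i|+|\varepsilon_{2i}|-h\,|\beta\operatorname{sgn}\rho_i+\operatorname{sgn}\varepsilon_{2i}|,$$
and the two sides always differ by $O(h)$. Hence
$$EQ_i(\beta)=1+\tfrac12(\beta-1)^2\alpha^2-\beta h+O(h^2).$$
The variables $Q_i(2)-Q_i(1)$ are independent and bounded, with mean $-h(1+o(1))$. Since $h\sqrt n\to\infty$, Chebyshev's inequality shows that in fact $P(\widetilde\beta=2)\to1$.

## References

[1] S. Dirksen (2015). Tail bounds via generic chaining. *Electron. J. Probab.* **20**, no. 53. arXiv:1309.3522.

[2] S. van de Geer (1990). Estimating a regression function. *Ann. Statist.* **18**, 907–924.

[3] S. van de Geer and M. Wegkamp (1996). Consistency for the least squares estimator in nonparametric regression. *Ann. Statist.* **24**, 2513–2523.

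[4] T. F. Gonzalez (1985). Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.* **38**, 293–306.

[5] W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

[6] L. van der Laan (2026). A researcher's guide to empirical risk minimization. arXiv:2602.21501.

[7] O. H. Madrid Padilla and S. Chatterjee (2021). Risk bounds for quantile trend filtering. arXiv:2007.07472.

[8] W. Oberhofer (1982). The consistency of nonlinear regression minimizing the $L_1$-norm. *Ann. Statist.* **10**, 316–319.

[9] M. Talagrand (2014). *Upper and Lower Bounds for Stochastic Processes.* Heidelberg: Springer.

[10] A. W. van der Vaart and J. A. Wellner (1996). *Weak Convergence and Empirical Processes.* New York: Springer.

[11] Y. Xu (2026). Pointwise complexity for Gaussian fields: upper envelopes, algorithmic lower bounds, and separation. arXiv:2606.07931.

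[12] S. Zwanzig (1997). On $L_1$-norm estimators in nonlinear regression and in nonlinear error-in-variables models. In *$L_1$-Statistical Procedures and Related Topics* (Y. Dodge, ed.), IMS Lecture Notes Monogr. Ser. **31**, 101–118.
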